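# Two-Node Private Storage with Low-Communication Linear Queries Reduces to Additive Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much two non-colluding nodes must store, and how much they must learn, when they hold sparse data on which linear functions are later evaluated. Known schemes store sparse additive shares, and their leakage has been optimized only within that family. We allow arbitrary encodings and interactive protocols. For data with any distribution over a finite field, suppose that shares of entropy $S$ can always answer a random linear query, with probability at least $4/5$, using $c\ge1$ bits of communication. We show that they can be converted locally into additive shares, given a common hint of entropy $O(\sqrt{cS}+c)$. Hence, under sublinear communication, additive sharing loses nothing in storage rate or leakage rate. For i.i.d. sparse data and sublinear communication, we determine the optimal storage–leakage trade-off for the binary field and in the limit of large fields. In both cases, the sparse one-time pad is optimal among all two-node schemes. For a fixed field and vanishing density, we also find the first-order trade-off under linear communication, where leakage is measured on the stored shares only.

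## I. Introduction

Machine learning data is often sparse, confidential and stored on external nodes that compute on it. There are two natural ways of storing such data $A$ on two nodes. The first is to compress $A$ and secret share the result. This is private and compact, but offers no evident way to evaluate a linear function of $A$ short of downloading both shares. The second is to store $X$ and $A+X$ for a uniformly random $X$. Every linear function then costs two symbols of communication, but the shares are incompressible.

Our goal is to find the best compromise among all schemes. A suitable nonlinear encoding, combined with an interactive protocol, could conceivably have the advantages of both.

Secret sharing is due to Shamir [1] and Blakley [2]. When no computation is required, Chou and Kliewer [3] determined the trade-off between storage and leakage. Sparse shares that support linear computations were introduced in [4]. Xhemrishi, Egger and Bitar [5] draw each entry of $X$ dependently on the corresponding entry of $A$, and minimize the leakage over a three-parameter family of distributions. This *sparse one-time pad* is developed further and extended to more shares in [6]. These works fix additive or polynomial shares generated entry by entry. They do not determine whether the resulting trade-off is inherent to the storage problem.

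Computing on shares is also the subject of homomorphic secret sharing, where additive reconstruction is a stronger requirement than short answers [7]. When $A$ is a unit vector, our setting is close to two-server private information retrieval, in which short answers require long queries [8], [9]. Those bounds decay exponentially in the answer length. With three or more nodes, distributed point functions give short and perfectly private shares of unit vectors [10], so the number of nodes matters.

In this work, we consider two nodes and place no restriction on the encoding or the protocol. For data with $N$ entries, we prove the following.

- For every data distribution, a scheme with $O(N)$ storage that answers linear queries with $o(N)$ bits can be made additive, at a cost of $o(N)$ in storage and leakage (Theorem 1).
- For i.i.d. sparse data and $o(N)$ communication, the sparse one-time pad is exactly optimal over $\mathbb F_2$ (Theorem 2) and asymptotically optimal over large fields (Theorem 3).
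- For the same data and every field, the pad is optimal up to a constant number of leaked bits per non-zero entry, provided the share density lies between the data density and $1/2$. Additional communication reduces leakage at most bit for bit, up to a logarithmic term (Theorem 4).

Our proofs borrow several ideas. We bound protocols through factorization norms, as in [11]. The use of traces of walks follows Arora, Barak and Steurer [12], and the rounding step is a low-value Cheeger argument as in [13]. Lemma 4 is an entropy version of an inequality of Kirshner and Samorodnitsky [14, Thm. 1.6]. The comparison of a random walk with a Markov chain in Lemma 5 is familiar from entropy proofs of homomorphism inequalities [15].

Section II describes the model. Section III gives the reduction to additive shares, and Section IV derives the optimal trade-offs from it. Section V treats linear communication, and Section VI concludes.

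## II. Preliminaries

*Notation:* Logarithms and entropies are in base $2$. The binary entropy function is $h$, and $h_q(\rho)\triangleq h(\rho)+\rho\log(q-1)$. We use the bounds $\rho\log(1/\rho)\le h(\rho)\le\rho\log(e/\rho)$. For matrices, $\circ$ is the entrywise product, $\|\cdot\|$ is the operator norm, and $\|D\|_{2m}\triangleq(\operatorname{tr}(DD^*)^m)^{1/2m}$ is a Schatten norm. All random variables take finitely many values.

*System model:* We view an $r\times\ell$ data matrix as a random vector $A\in\mathbb F_q^N$, where $N=r\ell$. A randomized encoder maps $A$ to shares $U\in\mathcal U$ and $V\in\mathcal V$, one for each node.

A user later announces a query $x\in\mathbb F_q^N$ and wants $\langle A,x\rangle$. The nodes and the user run an interactive protocol with public and private coins independent of the stored data. The nodes send at most $c$ bits in total, to each other or to the user, and the user outputs a field element. We write $\bar c\triangleq c+2$.

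**Definition 1.** A triple $(u,v,a)$ is *good* if the protocol, run on shares $(u,v)$ and a uniformly random $x$, outputs $\langle a,x\rangle$ with probability at least $4/5$. The *failure probability* $\delta$ is the probability that $(U,V,A)$ is not good.

A pair $(u,v)$ is good with at most one $a$, which we denote by $a(u,v)$. Indeed, two such vectors would agree on at least $3/5>1/q$ of the queries. In particular, the shares determine $A$ except with probability $\delta$.

A scheme is *additive* if its shares are vectors $X,Y\in\mathbb F_q^N$ with $Y-X=A$. It answers every query without error using $2\lceil\log q\rceil$ bits, and the nodes receive nothing but the query.

In Section III, the distribution of $A$ is arbitrary. In Sections IV and V we use the model of [5]. The entries are i.i.d., equal to $0$ with probability $s>1/q$, and otherwise uniform on $\mathbb F_q^*$. We write $p\triangleq1-s>0$ for the density and $H_A\triangleq h_q(p)$ for the entropy of one entry.

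**Definition 2.** A triple $(R,L,C)$ is *achievable* if there are schemes with $N\to\infty$, $\delta\to0$ and
$$\frac{H(U)+H(V)}{2N}\le R+o(1),\quad \frac{I(A;U)+I(A;V)}N\le L+o(1),\quad \frac cN\le C+o(1).$$
The infimum of the achievable $L$ is denoted by $L^\star(R,C)$, and $L^\star(R)\triangleq L^\star(R,0)$.

Thus $R$ is the storage per node and entry after optimal compression, and $L$ is the total leakage per entry, as in [5].

The sparse one-time pad of [5] is the additive scheme that treats the entries independently as follows. If $A_i=0$, then $X_i=0$ with probability $p_1$. If $A_i=a\neq0$, then $X_i=0$ with probability $p_2$ and $X_i=-a$ with probability $p_3$. In both cases the remaining probability is spread uniformly over the remaining values. For $q=2$ we require $p_2+p_3=1$.

We use two special cases, with $p_1$ chosen so that both shares have density $\rho$. Both have storage rate $h_q(\rho)$. Define
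$$E(\rho)\triangleq\rho\,h\Big(\frac p{2\rho}\Big)+(1-\rho)\,h\Big(\frac p{2(1-\rho)}\Big),\qquad g(\rho)\triangleq h(p)-\rho\,h\Big(\frac p\rho\Big).$$
Conditioning on whether a share entry is zero gives the leakages
$$L=2[h(p)-E(\rho)]+p\log(q-1)\qquad\text{for }p_2=p_3=\tfrac12,\ \ \tfrac p2\le\rho\le\tfrac12,\tag{1}$$
$$L=2g(\rho)+2p\log\tfrac{q-1}{q-2}\qquad\text{for }p_2=p_3=0,\ \ q\ge3,\ \ p\le\rho\le1.\tag{2}$$

**Remark 1.** Suppose the nodes can return any requested entry of a matrix-vector product without error using $c'$ bits. Summing over the rows gives $c\le rc'$. Hence $C=0$ covers every scheme with $c'=o(\ell)$. It also covers schemes that return the whole product with $O(r)$ bits when $r=o(\ell)$. We make no claim about schemes for square or tall matrices that only return whole products.

## III. Reducing Arbitrary Shares to Additive Shares

The good pairs $(u,v)$ form the edges of a bipartite graph on $\mathcal U\cup\mathcal V$. The *value* of a walk is obtained by adding $a(u,v)$ for each step from $u$ to $v$ and subtracting it for each step from $v$ to $u$. A closed walk is *balanced* if its value is $0$. Closed walks always start in $\mathcal U$.

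In an additive scheme, every closed walk is balanced. The main idea is that a short protocol forces many closed walks to be balanced, and that additive shares can be read off from them.

Given a non-negative $\mathcal U\times\mathcal V$ matrix $B$ supported on the edges, the *weight* of a walk is the product of the entries of $B$ along it.

**Lemma 1.** *For every such $B$ and every integer $m\ge1$, the balanced closed walks of length $2m$ have total weight at least $2^{-m\bar c}\operatorname{tr}(BB^{\mathsf T})^m$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Fix the query and all coins, and let $M(u,v)\triangleq\chi(-y)$, where $y$ is the output on $(u,v)$. The transcripts partition $\mathcal U\times\mathcal V$ into at most $2^c$ rectangles $\mathcal U_i\times\mathcal V_i$, and $M$ is constant on each. For every complex matrix $D$ and unit vectors $f,f'$, the Cauchy–Schwarz inequality gives
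$$|f^*(D\circ M)f'|\le\|D\|\sum_i\|f_{\mathcal U_i}\|\,\|f'_{\mathcal V_i}\|\le2^{c/2}\|D\|,$$
because $\sum_i\|f_{\mathcal U_i}\|^2\|f'_{\mathcal V_i}\|^2=1$.

The map $D\mapsto D\circ M$ also preserves the Frobenius norm. By the Riesz–Thorin theorem for Schatten classes [16, Ch. 2], a bound on a linear map that holds for both of these norms holds for all Schatten norms between them. Thus $\|D\circ M\|_{2m}\le2^{c/2}\|D\|_{2m}$.

Let $B_x(u,v)\triangleq B(u,v)\chi(\langle a(u,v),x\rangle)$ on edges, and $0$ elsewhere. Averaging over $x$ and the coins, Definition 1 gives $\mathbb E\operatorname{Re}(B_x\circ M)\ge\frac35B\ge\frac12B$ entrywise. The norm $\|\cdot\|_{2m}$ is monotone on non-negative matrices and does not increase when taking real parts. Hence
$$\tfrac12\|B\|_{2m}\le\mathbb E\|B_x\circ M\|_{2m}\le2^{c/2}\,\mathbb E\|B_x\|_{2m}.$$
By Jensen's inequality, $\mathbb E\operatorname{tr}(B_xB_x^*)^m\ge2^{-m\bar c}\operatorname{tr}(BB^{\mathsf T})^m$. A closed walk of value $z$ contributes its weight times $\mathbb E\chi(\langle z,x\rangle)$ to the left side. This factor is $1$ if $z=0$ and $0$ otherwise. ∎

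A *labeling* is a pair of maps $\phi:\mathcal U\to\mathbb F_q^N$ and $\psi:\mathcal V\to\mathbb F_q^N$. It *satisfies* the edge $(u,v)$ if $\psi(v)-\phi(u)=a(u,v)$.

**Lemma 2.** *Let $P$ be a distribution on edges whose first marginal has at most $2^b$ support points, where $b\ge1$. Then some labeling satisfies edges of total probability at least*
$$\eta_b\triangleq2^{-3\sqrt{b\bar c}-4\bar c-2}.$$

*Proof.* Discard the vertices of probability zero, and set $B(u,v)\triangleq P(u,v)/\sqrt{P(u)P(v)}$. Testing against the unit vectors $(\sqrt{P(u)})_u$ and $(\sqrt{P(v)})_v$ gives $\|B\|\ge1$. Hence $t_j\triangleq\operatorname{tr}(BB^{\mathsf T})^j\ge1$ for all $j$. Let $B^{\phi,\psi}$ be the restriction of $B$ to the satisfied edges, and let $\sigma\triangleq\max_{\phi,\psi}\|B^{\phi,\psi}\|$.

We first bound $\sigma$ from below. Fix an integer $k\ge1$ and a root $w\in\mathcal U$. Let $f_w(u)$ be the total weight of walks of length $2k$ from $w$ to $u$. Let $f'_w(v)$ be that of walks of length $2k-1$ from $w$ to $v$.

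Independently for every vertex, draw one such walk with probability proportional to its weight, and label the vertex by the value of that walk. Vertices with total weight zero get the label $0$.

A closed walk of length $4k$ from $w$ consists of a walk to some $u$, an edge $(u,v)$, and a reversed walk to $v$. It is balanced exactly when the values of the two walks satisfy that edge. Therefore, $\mathbb E[f_w^{\mathsf T}B^{\phi,\psi}f'_w]$ equals the weight of the balanced closed walks of length $4k$ from $w$. Summing over $w$ and using Lemma 1,
$$2^{-2k\bar c}\,t_{2k}\le\sigma\sum_w\|f_w\|\|f'_w\|\le\sigma\sqrt{t_{2k}t_{2k-1}}.$$
Hölder's inequality on the at most $2^b$ eigenvalues of $BB^{\mathsf T}$ gives $t_{2k-1}\le2^{b/2k}t_{2k}^{1-1/2k}\le2^{b/2k}t_{2k}$. Thus $\sigma^2\ge2^{-4k\bar c-b/2k}$. Choosing $k=\lceil\sqrt{b/(8\bar c)}\rceil$ yields $\sigma^2\ge4\eta_b$.

We now round. Fix a labeling that attains $\sigma$, and let $\mathbb 1$ be the indicator of its satisfied edges. Divide non-negative top singular vectors of $B^{\phi,\psi}$ by $\sqrt{P(u)}$ and $\sqrt{P(v)}$. This gives functions $f(u),f'(v)\ge0$ with $\mathbb E_Pf^2=\mathbb E_Pf'^2=1$ and $\mathbb E_P[\mathbb 1ff']=\sigma$. By Cauchy–Schwarz,
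$$\sigma^2\le\mathbb E_P[\mathbb 1\min(f^2,f'^2)]\cdot\mathbb E_P[\max(f^2,f'^2)].$$
The last factor is at most $2$, so
$$\mathbb E_P[\mathbb 1\min(f^2,f'^2)]\ge\eta_b\,\mathbb E_P[\max(f^2,f'^2)].$$

Write both sides as integrals over level sets. Then for some threshold $\tau$, the sets $\mathcal U'=\{f^2>\tau\}$ and $\mathcal V'=\{f'^2>\tau\}$ have the following property. The edges touching $\mathcal U'\cup\mathcal V'$ have probability $\beta>0$, and the satisfied edges inside $\mathcal U'\times\mathcal V'$ have probability at least $\eta_b\beta$.

Keep the labels on $\mathcal U'\cup\mathcal V'$. If $\beta<1$, condition $P$ on the remaining edges and label their vertices by induction on the support size. The combined labeling satisfies probability at least $\eta_b\beta+\eta_b(1-\beta)=\eta_b$. ∎

**Theorem 1.** *Consider a two-node scheme for data $A\in\mathbb F_q^N$ of any distribution, with communication $c$ and failure probability $\delta$. There are a hint $J$, which is a function of $(U,V,A)$, and maps $\phi_J,\psi_J$ such that*
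$$A=\psi_J(V)-\phi_J(U)\quad\text{with probability }1,$$
$$H(J)\le\Delta\triangleq4\sqrt{\bar c\,(H(U)+1)}+7\bar c+\delta N\log q.$$
*Consequently, the additive shares $X=\phi_J(U)$ and $Y=\psi_J(V)$ satisfy $H(X)\le H(U)+\Delta$ and $I(A;X)\le I(A;U)+\Delta$. The same bounds hold for $Y$ with respect to $V$.*

*Proof.* Let $G$ indicate that $(U,V,A)$ is good, and let $T\triangleq\lfloor\log(1/P_U(U))\rfloor+1$. Then $\mathbb ET\le H(U)+1$, and at most $2^b$ values of $U$ have $T=b$.

Condition on $G=1$ and $T=b$. Apply Lemma 2 to the conditional distribution of $(U,V)$, then to the distribution of the edges not yet satisfied, and so on. Let $J'$ be the index of the first labeling that satisfies $(U,V)$. Its conditional mean is at most $1/\eta_b$. When $G=0$, let $J'\triangleq A$ and use the constant maps $\phi=0$ and $\psi=A$. Set $J\triangleq(G,T,J')$.

A positive integer random variable of mean $\mu$ has entropy at most $\log(e\mu)$. Hence
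$$\begin{aligned}H(J)&\le1+\log(e\,\mathbb ET)+\mathbb E\log(e/\eta_T)+\delta N\log q\\&\le6+\log(H(U)+1)+3\sqrt{\bar c(H(U)+1)}+4\bar c+\delta N\log q.\end{aligned}$$
This is at most $\Delta$, since $\bar c\ge2$ and $\log y\le\sqrt{2y}$. The remaining claims hold because $X$ is a function of $(U,J)$ and $Y$ is a function of $(V,J)$. ∎

The conversion is existential. We do not claim that it is computationally efficient.

**Remark 2.** Theorem 1 has no analogue for three nodes. Share a uniform $A\in\{0,1\}^N$ as random $U_1,U_2,U_3\in\mathbb Z_4^N$ with sum $2A$. Every linear query costs six bits. Each $A_i$ is the XOR of the three high bits and the OR of the three low bits. A hint of entropy $o(N)$ has a value of probability $2^{-o(N)}$. The corresponding local maps to XOR shares would therefore win $N$ parallel copies of the GHZ game with probability $2^{-o(N)}$. However, the value of that game is $2^{-\Omega(N)}$ [17, Thm. 1.1].

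## IV. Minimizing Leakage for Fixed Storage

We return to i.i.d. sparse data. The shares produced by Theorem 1 can have dependent entries, so we first pass to a single entry.

For random vectors $X,Y\in\mathbb F_q^N$ and a random variable $W_0$, let $i$ be an independent uniform index and set $W\triangleq(W_0,i,X_{<i},Y_{<i})$. The chain rule and the fact that conditioning reduces entropy give
$$H(X_i|W)\le\tfrac1NH(X|W_0),\qquad H(Y_i|X_i,W)\ge\tfrac1NH(Y|X,W_0).\tag{3}$$
The same holds with $X$ and $Y$ exchanged.

**Lemma 3.** *If $L^\star(R)<\infty$, then for every $\varepsilon>0$ there are random variables $X,Y\in\mathbb F_q$ and $W$ such that $Y-X$ is distributed as an entry of $A$, and*
$$H(X|W)+H(Y|W)\le2R+\varepsilon,\qquad H(Y|X,W)+H(X|Y,W)\ge2H_A-L^\star(R)-\varepsilon.$$
*In particular, $L^\star(R)\ge2(H_A-R)$.*

*Proof.* For $C=0$, Theorem 1 applies with $\Delta=o(N)$. Additive shares satisfy $H(Y|X)=NH_A-I(A;X)$ and $H(X|Y)=NH_A-I(A;Y)$. Now apply (3) with constant $W_0$. The last claim follows because the second sum is at most the first. ∎

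### A. Binary Data

Let $q=2$ and $0<p<1/2$. Let $\rho_0\triangleq(1-\sqrt{1-2p})/2$, so that $2\rho_0(1-\rho_0)=p$.

**Lemma 4.** *For $\rho_0\le\rho<1/2$, there are $\kappa,\nu\ge0$ such that all binary random variables $X,Y$ satisfy*
$$H(Y|X)+H(X|Y)\le2E(\rho)+\kappa\,[H(X)+H(Y)-2h(\rho)]+\nu\,[\Pr\{X\ne Y\}-p].$$

*Proof.* Let $P^\star$ be the joint distribution of the share entries of the pad in (1). That is, $P^\star_{01}=P^\star_{10}=p/2$, $P^\star_{11}=\rho-p/2$ and $P^\star_{00}=1-\rho-p/2$. Define $z_0>0$, $\mu$ and $\omega$ by
$$e^{2z_0}=\frac{1-\rho}\rho,\qquad P^\star_{00}:P^\star_{11}:P^\star_{01}=e^{2\mu z_0}:e^{-2\mu z_0}:\omega.$$
The condition $0<p\le2\rho(1-\rho)$ gives $1/2<\mu\le1$ and $0<\omega\le1$.

Let $\Omega(x,y)$ equal $1$ for $x=y$ and $\omega$ otherwise. By Jensen's inequality,
$$\Phi\triangleq H(X,Y)-\mu H(X)-\mu H(Y)+\Pr\{X\ne Y\}\log\omega\le\log\sum_{x,y}P_X(x)^\mu P_Y(y)^\mu\,\Omega(x,y).$$
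Equality holds for $P^\star$, which is proportional to the summand.

The matrix $\Omega$ is positive semidefinite. By Cauchy–Schwarz, the sum is therefore maximized with $P_X=P_Y$. By symmetry and continuity, it suffices to consider marginals proportional to $(e^z,e^{-z})$ with $z\ge0$. The sum is then
$$F(z)=\frac{2\cosh(2\mu z)+2\omega}{(2\cosh z)^{2\mu}}.$$
Put $\kappa\triangleq2\mu-1\in(0,1]$. For $z>0$, the derivative of $F$ has the sign of
$$\frac{\sinh(2\mu z)}{\cosh(2\mu z)+\omega}-\tanh z,$$
which is the sign of $\sinh(\kappa z)/\sinh z-\omega$. The latter is non-increasing, because $z\coth z$ is increasing. At $z=z_0$, both terms of the displayed difference equal $P^\star_{00}-P^\star_{11}=1-2\rho$.

Hence $z_0$ maximizes $F$, and $P^\star$ maximizes $\Phi$. The inequality $2\Phi\le2\Phi(P^\star)$ is the claim, with $\nu=2\log(1/\omega)$. ∎

**Theorem 2.** *For i.i.d. binary data of density $0<p<1/2$, the minimum leakage over all two-node schemes with sublinear communication is*
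$$L^\star(R)=\begin{cases}2\,[h(p)-R],&h(p)/2\le R\le h(\rho_0),\\[2pt]2\,[h(p)-E(\rho)],&R=h(\rho),\ \ \rho_0\le\rho\le1/2,\\[2pt]0,&R\ge1.\end{cases}$$
*It is attained by a sparse one-time pad. No rate $R<h(p)/2$ is achievable.*

*Proof.* The last claim follows from Fano's inequality, since the shares determine $A$ except with probability $\delta$.

In the first range, the converse is part of Lemma 3. For achievability, let $X_i$ and $Y_i$ be independent Bernoulli variables with $\Pr\{X_i\ne Y_i\}=p$. This is a sparse one-time pad, and its leakage is $2[h(p)-R]$. As the two parameters move from $(0,p)$ to $(\rho_0,\rho_0)$, its storage rate covers the whole range.

In the second range, achievability is (1). For $\rho<1/2$, apply Lemma 4 to the variables of Lemma 3, conditionally on each value of $W$. Averaging gives
$$2h(p)-L^\star(R)-\varepsilon\le2E(\rho)+\kappa\varepsilon,$$
and we let $\varepsilon\to0$. For $R\ge1$, the uniform pad has zero leakage. ∎

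Table I illustrates the cost of supporting queries. Suppose each node may store as many bits as the compressed data occupies. Without queries, perfect privacy is possible. With sublinear queries, the nodes must on average learn about a quarter of the data's entropy.

**Table I.** Minimum relative leakage per node, $L/(2H_A)$, for $q=2$ and $s=0.95$.

| Storage rate $R$ | $H_A/2\approx0.143$ | $H_A\approx0.286$ | 0.469 | 0.722 | 1 |
|---|---|---|---|---|---|
| Without queries [3] | 0.5 | 0 | 0 | 0 | 0 |
| With sublinear queries | 0.5 | 0.243 | 0.141 | 0.060 | 0 |

### B. Large Fields

**Theorem 3.** *Fix the density $0<p<1$ of the i.i.d. sparse data and let $q\to\infty$. For two-node schemes with sublinear communication,*
$$\frac{L^\star(\rho\log q)}{\log q}\to2(p-\rho)\ \text{ if }\ \tfrac p2<\rho\le p,\qquad\quad L^\star(\rho\log q)\to2g(\rho)\ \text{ if }\ p<\rho\le1.$$
*Both limits are attained by sparse one-time pads.*

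*Proof.* A pad whose shares have density $\rho'<\rho$ meets the storage constraint for large $q$.

In the first case, take $\rho'\in(p/2,\rho)$, $p_1=1$ and $p_2=p_3=1-\rho'/p$. Given $X_i$ and the event $Y_i\ne0$, the entry $Y_i$ is uniform on at least $q-2$ values. The same holds with $X$ and $Y$ exchanged. The leakage is thus at most $2H_A-2\rho'\log(q-2)$. Letting $\rho'\to\rho$ matches the bound of Lemma 3.

In the second case, achievability follows from (2). In particular, $L^\star(\rho\log q)$ stays bounded.

For the converse, take $X,Y,W$ from Lemma 3 with $\varepsilon=1/q$, and let $\zeta\triangleq(\log q)^{-1/2}$. Let $Z$, $B_1$ and $B_2$ be the indicators of the events
$$X\neq Y,\qquad P_{X|W}(X|W)<q^{\zeta-1},\qquad P_{Y|W}(Y|W)<q^{\zeta-1},$$
respectively. Put $\rho_j\triangleq\Pr\{B_j=1\}$ and $\delta_j\triangleq\Pr\{Z=1,B_j=0\}$. Markov's inequality gives $\rho_1+\rho_2\le2\rho+o(1)$.

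Given $W$ and $B_1=0$, the variable $X$ takes at most $q^{1-\zeta}$ values. Conditioning on $(Z,B_1)$ therefore gives
$$H(X|Y,W)\le2+(p-\zeta\delta_1)\log q.$$
The same bound holds for $H(Y|X,W)$ with $\delta_2$. Since $H_A\ge p\log q-1$ and the leakage is bounded, Lemma 3 implies $\delta_1+\delta_2=O(\zeta)$.

Consider any subsequence along which $\rho_j\to\bar\rho_j$ for $j=1,2$. In the limit, $Z=1$ implies $B_j=1$. Hence $\bar\rho_j\ge p$ and $I(Z;B_j)\to g(\bar\rho_j)$. By Lemma 3 and data processing,
$$L^\star(\rho\log q)+\varepsilon\ge I(Y-X;X,W)+I(Y-X;Y,W)\ge I(Z;B_1)+I(Z;B_2).$$
Since $g$ is convex and non-increasing, $g(\bar\rho_1)+g(\bar\rho_2)\ge2g(\rho)$. ∎

## V. Trading Leakage for Communication

When $c$ is comparable to the entropy of the data, the hint of Theorem 1 is too long to be useful. We give a second reduction that spends more storage but adds only about $c$ bits of leakage.

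### A. A Reduction for Linear Communication

**Lemma 5.** *Let $(U,V)$ have any distribution $P$ on the edges, and let $A=a(U,V)$. For every integer $m\ge1$, there are $X,Y\in\mathbb F_q^N$ and $W_0$ such that $Y-X$ is distributed as $A$, and*
$$H(X|W_0)+H(Y|W_0)\le H(U)+H(V)+2m\bar c,$$
$$H(Y|X,W_0)+H(X|Y,W_0)\ge H(A|U)+H(A|V)-\bar c-H(U)/m.$$

*Proof.* Let $\Sigma\triangleq m[H(U|V)+H(V|U)]$. Consider distributions on balanced closed walks of length $2m$ in the support of $P$ that use each edge $e$ on average $2mP(e)$ times. Such distributions exist, since one can walk back and forth on a random edge. By the minimax theorem, their maximum entropy equals
$$\inf_B\big[\log\mathrm{Bal}(B)-2m\,\mathbb E_P\log B(U,V)\big].$$
Here $B$ ranges over the matrices that are positive on the support of $P$ and zero elsewhere, and $\mathrm{Bal}(B)$ is the total weight of the balanced closed walks of length $2m$.

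Lemma 1 gives $\mathrm{Bal}(B)\ge2^{-m\bar c}\|B\|^{2m}$. By Jensen's inequality,
$$\log\|B\|\ge\log\sum_{u,v}\sqrt{P(u)P(v)}\,B(u,v)\ge\mathbb E_P\log B(U,V)+\frac\Sigma{2m}.$$
Hence some such random walk $K=(K_0,\dots,K_{2m})$, with $K_{2m}=K_0$, has
$$H(K)\ge\Sigma-m\bar c.\tag{4}$$
Average its distribution over the index maps $j\mapsto\pm j+2i \pmod{2m}$. These maps preserve balance and act transitively on the steps, and averaging does not decrease entropy. We may thus assume that the edge used in every step has distribution $P$.

Write $K_i^j\triangleq(K_i,\dots,K_j)$, and let $S_j$ be the value of $K_0^j$. Since $K$ is balanced, $(K_0,S_j)$ is a function of $K_0^j$ and also a function of $K_j^{2m}$. Submodularity and the chain rule give
$$H(K_0,S_j)+H(K)\le H(K_0^j)+H(K_j^{2m})\le H(K_0)+H(K_j)+\Sigma.$$
Together with (4), this yields
$$H(S_j|K_0)\le H(K_j)+m\bar c\qquad\text{for all }j.\tag{5}$$

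For $0\le j<2m$, let
$$d_j\triangleq I(K_{j+1};K_0^j\,|\,K_j),\qquad d'_j\triangleq I(K_j;K_{j+1}^{2m}\,|\,K_{j+1}).$$
By the chain rule, $\sum_jd_j$ and $\sum_jd'_j$ both equal $\Sigma-H(K)+H(U)$. By (4), this is at most $m\bar c+H(U)$. Fix $j$ with $d_j+d_j'\le\bar c+H(U)/m$.

Let $A'$ be the vector $a(u,v)$ of the edge between $K_j$ and $K_{j+1}$. Then
$$H(S_{j+1}|S_j,K_0)\ge H(A'|K_0^j)\ge H(A'|K_j)-d_j,$$
$$H(S_j|S_{j+1},K_0)\ge H(A'|K_{j+1}^{2m})\ge H(A'|K_{j+1})-d_j'.$$
Take $W_0\triangleq K_0$. Among $S_j$ and $S_{j+1}$, let $X$ be the one with even index and $Y$ the other. Then $Y-X=A'$. The claims follow from (5) and the last two inequalities. ∎

### B. Analysis for Arbitrary Fields

Define $\lambda(\rho)\triangleq\min\{2\log(1/\rho),\ \log(q/\rho)\}$.

**Lemma 6.** *Let $p\le\rho\le1/2$. All random variables $X,Y\in\mathbb F_q$ with $\Pr\{X\ne Y\}=d$ satisfy*
$$H(Y|X)+H(X|Y)\le d\Big[2\log\frac qp-\lambda(\rho)+10\Big]+2p+6p\,\frac{H(X)+H(Y)}{\rho\log(q/\rho)}.$$

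*Proof.* Let $\Lambda\triangleq\log(q/\rho)\ge2$, $\tau\triangleq\sqrt{\rho/q}$ and $Q\triangleq(P_X+P_Y)/2$. If a fair coin selects one of $X$ and $Y$, the selected value carries at most $d$ bits about the coin, even given $(X,Y)$. Hence
$$H(Q)\le\tfrac12[H(X)+H(Y)]+d.\tag{6}$$

Call a field element $x$ *heavy* if $Q(x)\ge\tau$, and *light* otherwise. Let $n\le1/\tau$ be the number of heavy elements. By Markov's inequality, the light elements have total mass at most $2H(Q)/\Lambda$. Moving mass to the most likely element does not increase entropy, so $H(Q)\ge(n-1)\tau\log(1/\tau)$. Thus $n\tau\le4H(Q)/\Lambda$ when $n\ge2$. Define
$$\alpha(x)\triangleq\begin{cases}p/(2\rho),&x\text{ light},\\ p/2,&x\text{ heavy and }n=1,\\ pn\tau/(2\rho),&x\text{ heavy and }n\ge2.\end{cases}$$
Then $\alpha\le1/2$ and $\mathbb E_Q\alpha\le p/2+3pH(Q)/(\rho\Lambda)$.

Set $\pi(x|x)\triangleq1-\alpha(x)$. For $y\ne x$, set $\pi(y|x)\triangleq\alpha(x)/(2q)$ if $y$ is light and $\pi(y|x)\triangleq\alpha(x)/(2n)$ if $y$ is heavy. Since $\sum_y\pi(y|x)\le1$, Gibbs' inequality gives
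$$H(Y|X)+H(X|Y)\le-\mathbb E\log[\pi(Y|X)\,\pi(X|Y)].$$

For $x\ne y$, we have $\pi(y|x)\pi(x|y)=\frac{p^2}{16}(\rho q)^{-t}$, where:

- $t=2$ if both elements are light;
- $t=3/2$ if exactly one is light and $n\ge2$;
- $t=1$ otherwise.

The event $X\ne Y$ therefore contributes at most $d\,[2\log(q/p)-\lambda(\rho)+4]$. Since $-\log(1-\alpha)\le2\alpha$, the event $X=Y$ contributes at most $4\,\mathbb E_Q\alpha$. The claim follows from (6) and $p/(\rho\Lambda)\le1/2$. ∎

**Theorem 4.** *Consider i.i.d. sparse data over any field $\mathbb F_q$, and let $p\le\rho\le1/2$. A sparse one-time pad of storage rate $h_q(\rho)$ has leakage at most $p\lambda(\rho)+5p$. Conversely, for two-node schemes with any communication rate $C\ge0$,*
$$L^\star(h_q(\rho),C)\ge p\lambda(\rho)-C-4p\log\Big(1+\frac{2C}p\Big)-39p.$$

*Proof.* By the bounds on $h$ in Section II, the leakage (1) is at most $p\log(q/\rho)+2p$, and the leakage (2) is at most $2p\log(1/\rho)+5p$. For $q=2$, we have $\lambda(\rho)=\log(q/\rho)$, so (1) suffices. This proves the first claim.

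For the converse, let $R\triangleq h_q(\rho)$, $\xi\triangleq1+2C/p$ and $\rho'\triangleq\xi^2\rho$. If $\rho'>1/2$, then $\lambda(\rho)<2+4\log\xi$ and the claimed bound is negative. Assume that $\rho'\le1/2$.

Take schemes achieving $(R,L,C)$, with the nodes named so that $H(U)\le H(V)$. Condition on the event that $(U,V,A)$ is good. This has the following effects:

- $H(U)$ and $H(V)$ grow by a factor of at most $1/(1-\delta)$;
- $H(A|U)$ and $H(A|V)$ each drop by at most $1+\delta N\log q$;
- the expected density of $A$ changes by at most $\delta$.

Apply Lemma 5 and then (3). Next apply Lemma 6 with $\rho'$, conditionally on each value of $W$. Averaging and letting $N\to\infty$ gives
$$2H_A-L-C-\frac Rm\le p\Big[2\log\frac qp-\lambda(\rho')+12\Big]+12p\,\frac{R+mC}{\rho'\log(q/\rho')}.$$

Choose $m=\lceil R/p\rceil$. Then $R/m\le p$. Since $R\ge p$, we also have $m\le2R/p$, so $R+mC\le\xi R$. Moreover,
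$$R\le\rho\,[\log(q/\rho')+\log e+2\log\xi]\qquad\text{and}\qquad\log(q/\rho')\ge2.$$
The last fraction is therefore at most $(2+\log\xi)/\xi\le2$.

Finally, $H_A\ge p\log(q/p)-p$ and $\lambda(\rho')\ge\lambda(\rho)-4\log\xi$. Collecting the terms proves the bound. ∎

The constants are not optimized, and the bound is informative only at low density. In that regime it is tight to first order.

**Corollary 1.** *Fix $q$, $0<\theta<1$ and $\gamma\ge0$. For i.i.d. sparse data with $p\to0$, and with leakage measured on the stored shares as in Definition 2,*
$$\frac{L^\star(p^\theta,\gamma H_A)}{H_A}\to\max\{\theta-\gamma,\,0\}.$$

*Proof.* We have $H_A=(1+o(1))\,p\log(1/p)$. The solution $\rho\le1/2$ of $h_q(\rho)=p^\theta$ satisfies $\rho\ge p$ for small $p$, and $\lambda(\rho)=(\theta+o(1))\log(1/p)$. The converse thus follows from Theorem 4.

For achievability, fix $\theta'\in(\theta,1)$ and take the pad in (1) with $\rho=p^{\theta'}$. Its storage rate is $o(p^\theta)$, and its leakage $L_0$ is at most $(\theta'+o(1))H_A$.

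Hash $X$ into independent random bins $F$ and $M$, of rates $H(X_1|A_1)+\varepsilon$ and $L_0/2+\varepsilon$. By Slepian–Wolf random binning [18], some choice of the bins allows recovering $X$ with vanishing error both from $(F,A)$ and from $(F,M)$. Fano's inequality then gives $I(A;F)\le\varepsilon N+o(N)$. The first node stores $(F,M)$ in place of $X$. The second node treats $Y$ in the same way.

Let $C'\triangleq\min\{\gamma H_A,L_0\}$. Remove $\lfloor NC'/2\rfloor$ bits from the string $M$ of each node, and share them between the two nodes using fresh uniform pads. The leakage rate drops to at most $L_0-C'+4\varepsilon$. The storage rate grows by $C'/2\le H_A$, so it stays below $p^\theta$ for small $p$ and $\varepsilon$.

To answer a query, the nodes exchange the missing shares, recover $X$ and $Y$, and send one symbol each. This costs at most $NC'+O(1)$ bits. Let $\varepsilon\to0$, then $p\to0$, and finally $\theta'\to\theta$. ∎

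**Remark 3.** For $\gamma>0$, this scheme protects the data only until the first query, when the nodes learn the removed bits. Its purpose is to show that the converse is tight under Definition 2. All our converses remain valid if leakage during queries is also counted. Theorems 2 and 3 are then unchanged, because additive schemes reveal nothing further to the nodes.

## VI. Conclusion and Future Directions

We showed that two-node schemes that answer linear queries with sublinear communication can be replaced by additive schemes with the same storage and leakage rates, for every data distribution. For i.i.d. sparse data, the trade-off found in [5] is therefore a property of the storage problem itself. The sparse one-time pad is exactly optimal for binary data and asymptotically optimal for large fields. For very sparse data over a fixed field, storage close to the entropy requires that almost all of that entropy be leaked or communicated.

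The exact function $L^\star(R)$ for a fixed $q\ge3$ remains open, as does the optimality of the term $\sqrt{cH(U)}$ in Theorem 1. We also do not know whether Corollary 1 can be achieved with queries that leak nothing to the nodes. Protocols that only return whole products with square matrices, and systems with more nodes, require different arguments, as Remarks 1 and 2 indicate.
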